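# Gibbs Sampling, Location Families and Heavy Tails

Claude

*Autonomous unpublished manuscript*

## Abstract

The Gibbs sampler for a location family with its natural prior redraws $r$ of the $n$ terms in a sum of independent variables. For log-concave errors, the known bounds on the mixing time grow like $\log|x|$ in the starting state $x$. We determine what happens for symmetric unimodal summands with finite variance and tails ranging from power laws to stretched exponentials. The spectral gap is unchanged, but the mixing time is bounded in $x$ and is not monotone. It rises until $x$ is large enough for a single term to carry the sum, and then falls back to the order of the relaxation time. From the worst start there is a cutoff. For Student's $t$ summands and $r=1$ it occurs at $\frac12 n\log\log n$, and we find its limit profile.

## 1 Introduction

One expects a Markov chain to need more time when it starts farther out. This paper treats a natural family of Gibbs samplers for which that is true only up to a point, and locates the point.

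### 1.1 Background

Diaconis, Khare and Saloff-Coste [8, 9] study the location model $x=\theta+\xi$, where the parameter $\theta$ is a sum of $s$ copies of a random variable $Z$ and the error $\xi$ is a sum of $r$ further copies. The Gibbs sampler then has a linear eigenfunction with eigenvalue $\lambda=s/(r+s)$. If the error density is log-concave, the chain is stochastically monotone, and [9, Corollary 5.1] gives a bound of order $(1+|x|)\lambda^\ell$ on the distance to stationarity after $\ell$ steps from $x$.

We ask what happens when the tails bend the other way, so that they are log-convex. The eigenfunction is still there. Does it still describe the dependence on the starting state?

The general results available do not decide this. Dembo, Kagan and Shepp [6] show that the spectral gap is $1-\lambda$ for every $Z$ with finite variance, and Kamath and Nair [10] obtain the same constant for contraction of entropy. The resulting bounds diverge as $|x|\to\infty$. Sharp analyses exist for the explicitly diagonalizable families of [8], and Nestoridi and Olesker-Taylor [12] find the limit profile in the binomial case. None of these families has heavy tails.

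The static picture behind our answer is classical. A moderately large sum of heavy-tailed terms is shared among all of them, while a very large one is carried by one big jump. See Nagaev [11] and Denisov, Dieker and Shneer [7], and for the conditioned summands see [1, 2, 3]. What is new here is the effect of this transition on the Markov chain. We prove the static estimates in the forms we need.

### 1.2 The basic setup

Let $Z,Z_1,Z_2,\dots$ be independent with density $p$ with respect to Lebesgue measure on $\mathbb R$ or counting measure on $\mathbb Z$. Let $p_k$ be the density of $S_k=Z_1+\dots+Z_k$. We assume throughout:

**(U)** *$p$ is bounded, even and non-increasing in $|z|$, with variance $\sigma^2\in(0,\infty)$.*

By Wintner's theorem, each $p_k$ is also even and non-increasing in $|z|$. Fix integers $1\le r\le s$ and put $n=r+s$, $\lambda=s/n$ and $m=p_n$. The $x$-chain of the Gibbs sampler moves as follows.

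- From $x$, draw $(Z_1,\dots,Z_n)$ from their law $P_x$ given $S_n=x$, and put $\theta=S_s$.
- Move to $\theta+\xi$, where $\xi$ is an independent draw from $p_r$.

Write $X_0,\theta_1,X_1,\dots$ for the successive values, and $K$ for the kernel of $(X_j)$. The stationary density is $m$, and exchangeability gives

$$\mathbf E[X_{j+1}\mid X_j]=\lambda X_j. \tag{1}$$

Put $d(x,\ell)=\|K_x^\ell-m\|_{TV}$. This is non-increasing in $\ell$, and it determines the convergence of the bivariate sampler to within one step [8, Lemma 2.4]. For $u\ge0$ let

$$G(u)=\|N(u,1)-N(0,1)\|_{TV}=2\Phi(u/2)-1 .$$

The function $G$ is increasing, concave and $1$-Lipschitz.

*Example (Student).* Let $p$ be Student's density with $\nu>2$ degrees of freedom.

**Theorem 1.1** *As $n\to\infty$, uniformly in $r\le s$ and $\ell\ge0$,*

$$\sup_x d(x,\ell)=G\Big(\lambda^\ell\sqrt{(\nu-2)\log n}\Big)+o(1).$$

*If $x=a\sqrt{\nu n\log n}$ with $a$ fixed, then*

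$$d(x,\ell)=\begin{cases}G\big(a\lambda^\ell\sqrt{(\nu-2)\log n}\big)+o(1), & 0<a<1,\\ \lambda^\ell+o(1), & a>1.\end{cases}$$

Take $r=1$. With $a=0.99$ the chain has a cutoff at $\frac12n\log\log n$. With $a=1.01$ it mixes in order $n$ steps, without cutoff.

Section 2 states the general results and proves an upper bound that needs only (U). Section 3 contains the estimates on conditioned sums, and Section 4 applies them to the chain. Examples, including Theorem 1.1, are in Section 5.

Constants $c,C$ may depend on $p$ and on named tolerances such as $\delta$ and $\epsilon$, but never on $r,s,x$ or $\ell$. By symmetry, we take $x\ge0$ in proofs.

## 2 Location Chains Without Log-Concavity

### 2.1 Main statements

The first result says that, for large $n$, no law satisfying (U) mixes more slowly than the normal law.

**Theorem 2.1** *Assume (U). For every $\epsilon>0$ there is a $C$ such that, if $n\ge C$ and $\lambda^\ell\le1/C$, then for all $x$,*

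$$d(x,\ell)\le G\Big(\frac{\lambda^\ell|x|}{\sigma\sqrt n}\Big)+\epsilon .$$

The remaining results assume heavy tails.

**(H)** *$p(z)e^{V(z)}$ has a finite positive limit as $z\to\infty$, where $V(z)=\int_0^z v$. The function $v$ is positive, continuous and non-increasing on $[0,\infty)$. It is regularly varying with index $\beta-1$ for some $0\le\beta<1$, and $\liminf_{z\to\infty} zv(z)>3$.*

Power laws and lognormal tails have $\beta=0$. The tail $e^{-|z|^\beta}$ has index $\beta$. By Karamata's theorem [4], $V$ is regularly varying with index $\beta$ and $zv(z)/V(z)\to\beta$.

Put $W_n(x)=V(x)-\frac32\log n$. The last condition in (H) gives $cV(x)\le W_n(x)\le V(x)$ when $x\ge\sqrt n$ and $x$ is large. For large $n$, define the *threshold* $b_n$ as the smallest solution $b\ge\sqrt n$ of

$$b^2=2\sigma^2n\,W_n(b).$$

We have $b_nv(b_n)/W_n(b_n)\to\beta$, since $W_n(b_n)\asymp V(b_n)$ always, and $W_n(b_n)\sim V(b_n)$ when $\beta>0$. Thus

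$$b_n^2\asymp nV(b_n),\qquad \sqrt n\ll b_n\ll n,\qquad \frac{nv(b_n)}{b_n}\to\frac{\beta}{2\sigma^2}. \tag{2}$$

By concavity, $W_n(ab_n)\le aW_n(b_n)$ for $a\ge1$ and large $n$. Hence $x\ge(1+\delta)b_n$ implies

$$x\ge\sqrt n\quad\text{and}\quad x^2\ge2(1+\delta)\sigma^2nW_n(x). \tag{3}$$

For fixed $n$, (3) holds for all large $x$.

**Theorem 2.2** *Assume (U) and (H). Let $n\to\infty$, with $r\le s$ and $x$ depending on $n$.*

*(a) Suppose $|x|/\sqrt n\to\infty$. If $|x|=o(b_n)$, or if $\beta=0$ and $\limsup|x|/b_n<1$, then*

$$\sup_\ell\Big|d(x,\ell)-G\Big(\frac{\lambda^\ell|x|}{\sigma\sqrt n}\Big)\Big|\to0 .$$

*(b) If $\liminf|x|/b_n>1$ and $\sqrt n\,v(|x|)\to0$, then $\sup_\ell|d(x,\ell)-\lambda^\ell|\to0$. The same conclusion holds when $r,s$ are fixed and $|x|\to\infty$.*

The next theorem gives the mixing time up to a bounded number of relaxation times. Define

$$L_n(x)=\begin{cases}1+|x|/\sqrt n, & |x|\le b_n,\\ 1+\sqrt n\,v(|x|), & |x|>b_n.\end{cases}$$

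**Theorem 2.3** *Assume (U) and (H), and fix $\epsilon,\delta\in(0,1)$. There is a $C$ such that for $n\ge C$,*

$$d(x,\ell)\le\epsilon\ \text{ if }\ \lambda^\ell L_n(x)\le 1/C,\qquad d(x,\ell)\ge1-\epsilon\ \text{ if }\ \lambda^\ell L_n(x)\ge C .$$

*For $\beta>0$ this holds for every $x$. For $\beta=0$ it holds whenever $\big||x|/b_n-1\big|\ge\delta$.*

**Corollary 2.1** *Under (U) and (H), the bounds of Theorem 2.3 hold for $\sup_xd(x,\ell)$ with $b_n/\sqrt n$ in place of $L_n(x)$. So there is a worst-case cutoff at time $\log(b_n/\sqrt n)/\log(1/\lambda)$, with window $n/r$. If $\beta=0$, then uniformly in $r\le s$ and $\ell$,*

$$\sup_x d(x,\ell)=G\Big(\frac{\lambda^\ell b_n}{\sigma\sqrt n}\Big)+o(1).$$

*Remarks* 1. The mechanism is as follows. Below the threshold, $x$ is spread over all the terms and decays like $\lambda^\ell x$. Well above it, one term carries almost everything, and that term is discarded after a geometric time. While it is present, it tilts the other terms by about $v(|x|)$. They hold an excess of order $nv(|x|)$, and only this excess remains to be forgotten.

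2. For fixed $r,s$ the chain is uniformly ergodic. Indeed, Lemma 3.3 and the positivity of $p$ give a $B$ with $\inf_xP_x(|\theta|\le B)>0$, so the transition density from any $x$ to $y$ is at least a constant times $p_r(|y|+B)$. In contrast, (1) shows that the Wasserstein distance to $m$ is at least $|x|\lambda^\ell$.

3. We do not treat asymmetric laws, infinite variance, or $r>s$. For $\beta=0$ and $|x|\sim b_n$ we have only the upper bound of Theorem 2.1. For $\beta>0$ we do not find the worst-case profile.

### 2.2 Proof of Theorem 2.1

We use the local limit theorem [13, Chapter VII], in which $\varphi$ is the standard normal density:

$$\sup_y\big|\sigma\sqrt k\,p_k(y)-\varphi\big(y/(\sigma\sqrt k)\big)\big|\to0 . \tag{4}$$

Put $J(x)=-\log(\sqrt n\,m(x))$. For $k\le n/2$, the density of $(Z_1,\dots,Z_k)$ under $P_x$, relative to their unconditioned law, is

$$\frac{p_{n-k}(x-S_k)}{m(x)}\le Ce^{J(x)} . \tag{5}$$

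The first two lemmas replace stochastic monotonicity.

**Lemma 2.1** *If $k\le n/2$ and $x\ge9\sigma\sqrt n$, then $p_k(x)\le8(k/n)\,m(x)$.*

*Proof* Form $\lfloor n/k\rfloor\ge n/(2k)$ disjoint blocks of $k$ terms. Let $E_i$ be the event that the terms outside block $i$ have sum in $[0,x/4]$ and that every other block has sum at most $x/2$. By symmetry and Chebyshev's inequality, $P(E_i)\ge\frac12-20n\sigma^2/x^2\ge\frac14$. On $E_i\cap\{S_n=x\}$, block $i$ has sum in $[3x/4,x]$. So these events are disjoint, and each contributes at least $p_k(x)/4$ to $m(x)$. □

Let $T$ be the first $j$ at which $|\theta_j|$ or $|X_j|$ is at most $9\sigma\sqrt n$. Put $R_j=|X_j|\mathbf 1\{T>j\}$, and let $\mathcal F_j$ be the history up to $X_j$.

**Lemma 2.2** *We have $\mathbf E[R_{j+1}\mid\mathcal F_j]\le\lambda R_j+9(1-\lambda)\sigma\sqrt n$. In particular, $\mathbf E_xR_j\le\lambda^j|x|+9\sigma\sqrt n$.*

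*Proof* Let $x>9\sigma\sqrt n$. On the negative half-line the density of $\theta$ is at most $p_s(\theta)p_r(x)/m(x)$. Lemma 2.1 gives $\mathbf E_x\theta^-\le4(1-\lambda)\sigma\sqrt n$, so

$$\mathbf E_x|\theta|=\lambda x+2\mathbf E_x\theta^-\le\lambda x+8(1-\lambda)\sigma\sqrt n .$$

For fixed $|\theta|>9\sigma\sqrt n$, we have $\mathbf E|\theta+\xi|\le(\theta^2+r\sigma^2)^{1/2}\le|\theta|+(1-\lambda)\sigma\sqrt n/18$. □

**Lemma 2.3** *Suppose $n\to\infty$, $x/(\sigma\sqrt n)\to u$ and $\lambda^\ell\to q\in(0,1)$. Then $X_\ell/(\sigma\sqrt n)$ converges in law to $N(qu,1-q^2)$, and $\limsup d(x,\ell)\le G(q|u|)+q^2$.*

*Proof* Pass to a subsequence with $r/n\to\rho$. Let $D=x-\theta$ be the sum of the discarded terms. Its density relative to the law of $S_r$ is $p_s(x-D)/m(x)$. By (4), this ratio is at most a constant $C_A$ for $|x|\le A\sqrt n$.

If $\rho>0$, then $\ell$ is eventually constant, and (4) shows that $\theta/(\sigma\sqrt n)$ converges in law to $N((1-\rho)u,\rho(1-\rho))$. Iteration gives the first claim.

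If $\rho=0$, the ratio tends to $1$ for $D=O(\sqrt r)$, and the variables $S_r^2/r$ are uniformly integrable. So, uniformly in $|x|\le A\sqrt n$, the increment $Y=\xi-D$ satisfies

$$\mathbf E_xY=-rx/n,\qquad \mathbf E_xY^2=(2+o(1))r\sigma^2,\qquad \mathbf E_x[Y^2;|Y|>\epsilon\sqrt n]=o(r).$$

These conditions imply that $X_j/(\sigma\sqrt n)$, run with time step $r/n$, converges to the diffusion $dU=-U\,dt+\sqrt2\,dB$ [14, Theorem 11.2.3]. The first claim follows.

To pass to total variation, suppose that $Y'/(\sigma\sqrt n)$ converges in law, and that $S'$ is an independent copy of $S_k$, where $k/n$ has a positive limit. By (4), the rescaled density of $Y'+S'$ converges pointwise. By Scheffé's lemma, its distance from $m$ tends to the distance between the limit laws. When $\rho>0$ this applies directly to $X_\ell=\theta_\ell+\xi$.

When $\rho=0$ we use an entropy device of Csiszár [5]. For $|x|\le A\sqrt n$, (5) bounds the relative entropy of $(Z_1,\dots,Z_{\lfloor n/2\rfloor})$ with respect to the product law by $C_A$. Relative entropy with respect to a product is superadditive over blocks, so that of $D$ with respect to $S_r$ is at most $C_Ar/n$.

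In the last $i=\lfloor\delta n/r\rfloor$ steps, replace each $D$ by an independent copy of $S_r$. By the chain rule and Pinsker's inequality, this changes the law of $X_\ell$ by at most

$$\sqrt{C_A\delta}+P_x\big(\max_{j\le\ell}|X_j|>A\sqrt n\big).$$

The modified variable has the law of $X_{\ell-i}+S'$ with $k=2ri$. Let $n\to\infty$, then $\delta\to0$, then $A\to\infty$.

In both cases $d(x,\ell)\to\|N(qu,1-q^2)-N(0,1)\|_{TV}\le G(q|u|)+q^2$. □

*Proof of Theorem 2.1* It suffices to obtain the error $5\epsilon$. Put $u=\lambda^\ell x/(\sigma\sqrt n)$. We may assume $u\le u_0$, where $G(u_0)>1-\epsilon$.

Each $\xi$ is independent of the preceding $\theta$, so there is an $A=A(\epsilon)$ with $P_x(T<\infty,|X_T|>A\sqrt n)\le\epsilon$. Choose $q\in(0,1)$ with $2q^2+(9+A/\sigma)q\le\epsilon$, and then $i$ with $q/2<\lambda^i\le q$. Suppose $\lambda^\ell\le q/2$, and put $j=\ell-i$. By the strong Markov property,

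$$d(x,\ell)\le\mathbf E_x[d(X_T,i);T\le j]+\mathbf E_x[d(X_j,i);T>j].$$

Lemma 2.2 gives $\mathbf E_xR_j\le(2u_0/q+9)\sigma\sqrt n$, so $P_x(R_j>A'\sqrt n)\le\epsilon$ for some constant $A'\ge A$. By Lemma 2.3, for large $n$ and all $|y|\le A'\sqrt n$,

$$d(y,i)\le G\big(\lambda^i|y|/(\sigma\sqrt n)\big)+q^2+\epsilon .$$

The first expectation is therefore at most $qA/\sigma+q^2+2\epsilon$. By Jensen's inequality and Lemma 2.2, the second is at most $G(u+9q)+q^2+2\epsilon$. □

## 3 Conditioned Sums

From here on (H) is in force. We begin with a standard moderate deviation bound.

**Lemma 3.1** *For $\delta>0$ there is a $C$ such that, for $C\sqrt k\le y\le k/C$,*

$$P\big(y\le S_k\le2y,\ \max_{i\le k}|Z_i|\le\sqrt k\big)\ge\exp\big(-(1+\delta)y^2/(2\sigma^2k)\big).$$

*Also, $J(x)\le(1+\delta)x^2/(2\sigma^2n)+C$ for $|x|\le n/C$ and $n$ large.*

*Proof* Let $a>0$ be small, and choose $B$ with $\sigma_B^2=\mathbf E[Z^2;|Z|\le B]\ge(1-a)\sigma^2$. Let $\tilde P$ be the product law whose marginal is proportional to $p(z)(1+tz\mathbf 1\{|z|\le B\})$ on $|z|\le\sqrt k$. Choose $t$ so that $S_k$ has mean $(1+a)y$.

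For large $C$ we have $tB\le a$, and Chebyshev's inequality gives the event $E$ in the statement probability $\tilde P(E)\ge1-a$. The relative entropy $H$ of $\tilde P$ with respect to $P$ is at most $(1+a)^3y^2/(2\sigma_B^2k)+O(1)$. Now use $\log(1/P(E))\le(H+\log2)/\tilde P(E)$.

The second claim follows from the first, applied with $\delta/2$, because $m$ is non-increasing on $[0,\infty)$ and so $m(x)\ge P(x\le S_n\le2x)/(x+1)$. □

Fix $\gamma\in(\beta,1)$ with $\mathbf E[Z^2e^{\gamma V(|Z|)}]<\infty$. Any such $\gamma$ works when $\beta>0$, and a small one works when $\beta=0$. Call a pair $t,h>0$ *admissible* if $th\le\gamma V(h)$. By concavity, $t|z|\le\gamma V(|z|)$ then holds on $[-h,h]$. If $|f(z)|\le t|z|$ there, Taylor's formula gives

$$\mathbf E[e^{f(Z)};|Z|\le h]\le P(|Z|\le h)+\mathbf E[f(Z);|Z|\le h]+\tfrac12\sigma^2(t)\,t^2 . \tag{6}$$

Here $\sigma^2(t)=\mathbf E[Z^2e^{\min(t|Z|,\gamma V(|Z|))}]$ is bounded and tends to $\sigma^2$ as $t\to0$.

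### 3.1 Below the threshold

**Lemma 3.2** *For large $n$ and $\sqrt n/2\le x\le b_n$,*

$$n\,\mathbf E_xZ_1^2\le C\,(n+x^3/b_n).$$

*If $\beta=0$ and $\delta,\eta\in(0,1)$ are fixed, then for large $n$ and $x\le(1-\delta)b_n$ the term $x^3/b_n$ may be replaced by $x^2\min(x/b_n,\eta)$, with $C$ independent of $\eta$.*

*Proof* Since $m(x)\ge P(0\le Z\le2x)\,p_{n-1}(x)\ge p_{n-1}(x)/4$, unimodality gives

$$P_x(Z_1\in dz)\le4P(Z\in dz)\quad\text{on }|z|>2x. \tag{7}$$

This range contributes at most $4n\sigma^2$.

For $h\le2b_n$ let $f(z)=\gamma V(h)h^{-2}z^2\mathbf 1\{|z|\le h\}$. Then $f(z)\le\gamma V(|z|)$, so $\mathbf Ee^{f(Z)}\le1+CV(h)/h^2$. With $k=\lfloor n/2\rfloor$, Jensen's inequality and (5) give

$$k\,\mathbf E_xf(Z_1)\le\log\mathbf E_xe^{f(Z_1)+\dots+f(Z_k)}\le J(x)+C+CkV(h)/h^2 .$$

By Lemma 3.1, $J(x)+C\le Cx^2/n$. By concavity and (2), $h/V(h)\le2b_n/V(b_n)\le Cn/b_n$. Hence

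$$n\,\mathbf E_x[Z_1^2;|Z_1|\le h]\le C(n+x^2h/b_n).$$

Taking $h=2x$ proves the first claim.

For the second we may assume $2x>\eta b_n$, and we take $h=\eta b_n$. Put $w=W_n(b_n)=b_n^2/(2\sigma^2n)$, which tends to infinity. Lemma 3.1 gives $J(x)\le(1-\delta)w$, and slow variation gives $W_n(h)=(1-o(1))w$. By (5),

$$n\,\mathbf E_x[Z_1^2;h<|Z_1|\le2x]\le Cx^2\,\frac{x}{\sqrt n}\,e^{J(x)-W_n(h)}\le Cx^2\sqrt w\,e^{-\delta w/2}=o(x^2).\qquad\square$$

### 3.2 Above the threshold

Under $P_x$, mark the term of largest modulus, breaking ties at random. Let $Q_x$ be the law of $(Z_1,\dots,Z_{n-1})$ given that the marked term is $Z_n$. Put

$$\Delta(x)=\sqrt n+nv(x).$$

**Lemma 3.3** *For $\delta>0$ there is a $C$ such that, if $n\ge2$, $x\ge C$ and (3) holds, then*

$$\mathbf E_{Q_x}|S_k|\le C\Delta(x)\quad(k\le n-1),\qquad \mathbf E_{Q_x}\sum_{i<n}Z_i^2\le Cx\Delta(x).$$

*Proof* Let $M=x-S_{n-1}$ be the marked term. By (3), $x^2/n\ge cV(x)$ is large, so Lemma 2.1 applies with $k=1$. Relative to the product law, $Q_x$ therefore has density at most

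$$np(M)/m(x)\le8p(M)/p(x),$$

and it is supported on $\max_{i<n}|Z_i|\le|M|$.

Let $\Xi$ be one of $S_k$, $-S_k$ and $x^{-1}\sum_{i<n}Z_i^2$. We must show that $\mathbf E_{Q_x}\Xi^+\le C\Delta(x)$. Fix $\kappa>1$ with $\kappa^2\beta<\gamma$. Fix $\eta=\kappa^{-j_0}$, with $j_0$ an integer so large that $\gamma\eta^{\beta-1}>6$. There are three ranges of $M$.

*The range $|M|>x$.* The density is at most $8$, so the contribution is at most $C\sqrt n$.

*The range $\eta x<|M|\le x$.* Split it into the cells $h<|M|\le\kappa h$, where $h=x\kappa^{-j}$ and $1\le j\le j_0$. Fix a cell and put $t=v(h)$, so that $3/x\le v(x)\le t\le Cv(x)$. On the cell,

$$V(x)-V(|M|)\le t(x-|M|)\le tS_{n-1},$$

so the density is at most $Ce^{tS_{n-1}}$.

Write $\Xi=\sum u_i(Z_i)$. On $|z|\le\kappa h$ we have $|u_i(z)|\le|z|$, and $0\le\mathbf E[u_i(Z);|Z|\le\kappa h]\le\sigma^2/x\le Ct$. Put $f_i(z)=tz+(\kappa-1)tu_i(z)$. The pair $(\kappa t,\kappa h)$ is admissible for large $x$, so (6) gives

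$$\tfrac12\le\mathbf E[e^{f_i(Z)};|Z|\le\kappa h]\le e^{Ct^2}.$$

Under the corresponding tilted law, $u_i(Z_i)$ has mean $O(t)$ and bounded variance. For any $y>0$ we have $\Xi^+\le y+|\Xi|e^{(\kappa-1)t(\Xi-y)}$. The cell thus contributes at most

$$y+C(\sqrt n+nt)\exp\big(Cnt^2-(\kappa-1)ty\big).$$

Taking $y$ to be a large multiple of $nt$ makes this at most $C\Delta(x)$.

*The range $|M|\le\eta x$.* Now all $n$ terms lie in $[-h,h]$, where $h=\eta x$. Put $t=\min\{x/(n\sigma^2),\gamma V(h)/h\}$, which tends to $0$ as $x\to\infty$. Tilt the law of $Z$ by $e^{tz}\mathbf 1\{|z|\le h\}$.

The tilted density is bounded, and is bounded below on $[-1,1]$. It therefore has a uniform component of fixed weight. Conditioning on the number of terms drawn from that component shows that a sum of at least $n/2$ tilted terms has density at most $C/\sqrt n$. Also, under the tilted law $\mathbf E|S_k|\le C(\sqrt n+nt)\le Cx$ and $\mathbf EZ_1^2\le C$.

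Let $F$ be any of $x$, $nZ_1^2/x$, or $|S_k|$ with $k\le n/2$. By (6) and Lemma 2.1,

$$\mathbf E_x\big[F;\max_i|Z_i|\le h\big]\le\frac{Cx\,e^{-tx+n\sigma^2(t)t^2/2}}{\sqrt n\,m(x)}\le Cx\exp\big(W_n(x)-(1-o(1))\,tx/2\big).$$

This also bounds the contribution to $\mathbf E_{Q_x}\Xi^+$, up to a constant. Indeed, swapping the marked term into position $n$ changes $S_k$ by at most $2x$, and $S_k$ splits into two sums of at most $n/2$ terms.

If $t=x/(n\sigma^2)$, then by (3) the bound is at most $Cxe^{-cx^2/n}\le C\sqrt n$. Otherwise $tx=\gamma V(\eta x)/\eta\ge6V(x)$, and the bound is at most $Cxe^{-V(x)}\le C$. □

The last two lemmas show that discarding a big term leaves a definite excess behind.

**Lemma 3.4** *There are $c_1,C>0$ such that, for all $x$ and all $u,y>0$ with $C\sqrt n\le y\le c_1nv(u)$,*

$$P_x\big(\theta\le y,\ \ 8y\le\theta+Z_i\le u\text{ for some }i>s\big)\le C(1-\lambda)e^{-yv(u)/2}.$$

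*Proof* Let $8y\le w\le u$. Consider configurations with $S_{s+1}=w$ in which $s$ of the terms are at most $\sqrt s$ in modulus and have sum in $[2y,4y]$. The remaining term exceeds $\sqrt s$, so its $s+1$ possible positions give disjoint events. Lemma 3.1 yields

$$p_{s+1}(w)\ge cn\,e^{-Cy^2/n}e^{-V(w-2y)} .$$

On the other hand, $\mathbf E[p(w-S_s);S_s\le y]\le Ce^{-V(w-y)}$. For small $c_1$ it follows that

$$P(S_s\le y\mid S_{s+1}=w)\le\frac Cn\,e^{Cy^2/n-yv(u)}\le\frac Cn\,e^{-yv(u)/2}.$$

Further conditioning on $S_n=x$ does not change this probability. Sum over the $r$ choices of $i$. □

**Lemma 3.5** *Let $\beta>0$ and $0<\zeta<B$. There is a $c>0$ such that $P_x(\theta\le cb_n)=o(1-\lambda)$, uniformly in $\zeta b_n\le x\le Bb_n$.*

*Proof* Put $t=x/(n\sigma^2)$ and $h=\eta b_n$. We have $th\le2B\eta V(b_n)$ and $V(h)\sim\eta^\beta V(b_n)$, so $(t,h)$ is admissible for a small fixed $\eta$. Put $y=cb_n$. By (2), we can take $c$ so small that $y\le\min\{h/9,\,x/10,\,c_1nv(3Bb_n)\}$. The event $\{\theta\le y\}$ is covered by four events.

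- $\theta<-y$. By Lemma 2.1 this has probability at most $P(S_s<-y)\,p_r(x)/m(x)\le8(1-\lambda)n\sigma^2/y^2$.
- Some discarded term exceeds $2x$. By (7) this has probability at most $r\sigma^2/x^2$.
- $|\theta|\le y$, and some discarded term lies in $(h,2x]$. Lemma 3.4 applies with $u=3Bb_n$, and $yv(u)\to\infty$.
- The discarded terms are all at most $h$ and have sum at least $0.9x$. Use (5), Lemma 3.1 and the Chernoff bound from (6). Since $r\le n/2$, the probability is at most
$$C\exp\Big(\frac{x^2}{n\sigma^2}\big(0.5-0.9+0.25+o(1)\big)\Big).$$

The last bound is $o(1/n)$, because $x^2/n\asymp V(b_n)$ exceeds a positive power of $n$. So all four probabilities are $o(1-\lambda)$. □

## 4 Proofs of the Heavy-Tailed Results

### 4.1 Starting below the threshold

**Lemma 4.1** *Fix $\delta\in(0,\frac12)$. For large $n$, $x\le b_n/2$ and $\lambda^\ell x\ge\sqrt n$,*

$$P_x\big(|X_j-\lambda^jx|>\delta\lambda^jx\text{ for some }j\le\ell\big)\le\frac{C}{\delta^2}\Big(\frac{n}{(\lambda^\ell x)^2}+\frac{x}{b_n}\Big).$$

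*If $\beta=0$, this holds uniformly for $x\le(1-2\delta)b_n$ with $o(1)$ in place of $x/b_n$.*

*Proof* By (1), $\lambda^{-j}X_j$ is a martingale. Stop it when it leaves $[(1-\delta)x,(1+\delta)x]$. Exchangeable variables with a fixed sum are non-positively correlated, so $\operatorname{Var}_y(X_1)\le r\mathbf E_yZ_1^2+r\sigma^2$. By Lemma 3.2, the stopped martingale has variance at most

$$C\sum_{j<\ell}(1-\lambda)\Big(n\lambda^{-2j}+x^2\,\frac{\lambda^jx}{b_n}\Big)\le C\Big(n\lambda^{-2\ell}+\frac{x^3}{b_n}\Big).$$

Apply Chebyshev's inequality. If $\beta=0$, we may replace $\lambda^jx/b_n$ by $\min(\lambda^j,\eta)\le\sqrt{\eta\lambda^j}$. The second term then becomes $Cx^2\sqrt\eta$, and $\eta$ is arbitrary. □

*Proof of Theorem 2.2(a)* It suffices to show that $d(x,\ell)\to G(u)$ along any sequence with $\lambda^\ell x/(\sigma\sqrt n)\to u\in[0,\infty]$. If $u<\infty$, then $\lambda^\ell\to0$ and Theorem 2.1 gives the upper bound. The case $u=\infty$ follows from the finite case by monotonicity in $\ell$. It remains to prove the lower bound for $0<u<\infty$.

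Fix small $\delta$ and $q$, choose $i$ with $q/2<\lambda^i\le q$, and put $j=\ell-i$. By Lemma 4.1, $|X_j-\lambda^jx|\le\delta\lambda^jx$ outside an event of probability at most $Cq^2/(\delta u)^2+o(1)$. Applying Lemma 2.3 to the last $i$ steps gives

$$\liminf P_x\big(X_\ell>u\sigma\sqrt n/2\big)\ge\Phi(u/2-\delta u)-Cq^2/(\delta u)^2 .$$

The stationary probability of this half-line tends to $1-\Phi(u/2)$. Let $q\to0$ and then $\delta\to0$. □

### 4.2 Starting above the threshold

From every state, the marked term is discarded with probability exactly $1-\lambda$. Hence

$$K=\lambda K_0+(1-\lambda)K_1 .$$

With $(Z_1,\dots,Z_{n-1})$ drawn from $Q_x$, the kernel $K_0$ moves to $x-S_r+\xi$ and $K_1$ moves to $S_s+\xi$. So the chain follows $K_0$ until an independent time $\tau$, with $P(\tau>\ell)=\lambda^\ell$, at which it uses $K_1$.

**Lemma 4.2** *Fix $\delta\in(0,1]$. Suppose that $n$ is large and $x\ge(1+\delta)b_n$, or that $n$ is fixed and $x$ is large. Put $\Delta=\Delta(x)$ and $I=[(1-\delta/4)x,(1+\delta/4)x]$.*

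*(i) The $K_0$-chain started at $x$ leaves $I$ within $\ell$ steps with probability at most $C\ell(1-\lambda)\Delta/x$.*

*(ii) If $x'\in I$ and $X\sim K_1(x',\cdot)$, then*

$$\mathbf E|X|\le C\Delta,\qquad P\big(X<cnv(x)\big)\le C\Big(\frac\Delta x+\frac1{nv(x)^2}\Big).$$

*Proof* Lemma 3.3 applies throughout $I$, and $\Delta(x')\asymp\Delta$ there.

(i) Given the unordered values of $Z_1,\dots,Z_{n-1}$, the variable $S_r$ is the sum of a sample without replacement. It has mean $rS_{n-1}/(n-1)$ and variance at most $r\sum_{i<n}Z_i^2/(n-1)$. So each step from a point of $I$ is the sum of a term with absolute mean at most $C(1-\lambda)\Delta$ and a martingale difference with variance at most $C(1-\lambda)x\Delta$. Stop on leaving $I$, and apply the inequalities of Markov and Chebyshev.

(ii) The first bound follows from Lemma 3.3. For the second, put $y=c_1nv(2x)\asymp nv(x)$. The claim is trivial unless $C\sqrt n\le y\le x/32$. The variable $\theta+M$, where $M$ is the marked term, differs from $x'$ by a sum of $r-1$ unmarked terms. So it lies in $[x/4,2x]$ except with probability $C\Delta/x$. Dividing the bound of Lemma 3.4 by $1-\lambda$ gives

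$$P(\theta\le y)\le C\Delta/x+Ce^{-cnv(x)^2}.$$

Finally, $P(\xi<-y/2)\le4n\sigma^2/y^2$. □

*Proof of Theorem 2.2(b)* Here $\Delta\sim\sqrt n=o(x)$. Let $x'\in I$, and consider the set where $|S_{n-1}|\le B\sqrt n$ and $\max_{i<n}|Z_i|\le x/4$. It has probability at least $1-C/B-o(1)$ under the product law, and also under $Q_{x'}$ by Lemma 3.3. On this set the density of $Q_{x'}$ is

$$\frac{np(x'-S_{n-1})}{m(x')}=(1+o(1))\frac{np(x')}{m(x')},$$

because $\sqrt n\,v(x)\to0$. Since $B$ is arbitrary, $Q_{x'}$ is within $o(1)$ of the product law in total variation; compare [2]. Hence $\|K_1(x',\cdot)-m\|_{TV}\to0$ uniformly on $I$.

As long as $\lambda^\ell$ stays bounded below, Lemma 4.2(i) now gives

$$K_x^\ell=(1-\lambda^\ell)\,m+\lambda^\ell K_0^\ell(x,\cdot)+o(1)$$

in total variation, with $K_0^\ell(x,I)\to1$ and $m(I)\to0$. So $d(x,\ell)=\lambda^\ell+o(1)$. Monotonicity covers the larger values of $\ell$. □

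### 4.3 Proof of Theorem 2.3 and Corollary 2.1

*Proof of Theorem 2.3* It suffices to obtain a fixed multiple of $\epsilon$ in place of $\epsilon$. Let $\zeta>0$ be small, depending on $\epsilon$ and $\delta$. We divide the starting states into ranges.

- If $\beta=0$, call $x\le(1-\delta)b_n$ *near* and $x\ge(1+\delta)b_n$ *far*.
- If $\beta>0$, call $x\le\zeta b_n$ *near*, $x\ge Bb_n$ *far*, and the rest *intermediate*.

By (2) and regular variation, we can choose $B\ge2$ so that, in both cases, $\Delta(x)\le\zeta b_n$ for all far $x$ and large $n$. For far $x$ we have $L_n(x)=\Delta(x)/\sqrt n$. For all other $x$, (2) gives $L_n(x)\asymp1+x/\sqrt n$.

*Upper bound.* For near and intermediate $x$, use Theorem 2.1. For far $x$, choose $\ell_0$ with $\epsilon/2<\lambda^{\ell_0}\le\epsilon$. If $\zeta$ is small, Lemma 4.2 shows that with probability at least $1-3\epsilon$,

$$\tau\le\ell_0,\qquad X_j\in I\ \text{ for } j<\tau,\qquad |X_\tau|\le C\Delta(x)/\epsilon . \tag{8}$$

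Apply Theorem 2.1 to the chain started at $X_\tau$.

*Lower bound.* For near $x$, Lemma 4.1 gives $X_\ell\ge\lambda^\ell x/2$ with high probability. That half-line has stationary mass at most $4n\sigma^2/(\lambda^\ell x)^2$, which proves the claim.

For the other ranges we use the same argument after a stopping time $\rho$. Let $E$ be the event that $\rho<\infty$, that $X_j\ge y$ for all $j\le\rho$, and that $X_\rho\le\zeta'b_n$, where $\zeta'\le\frac12$. Lemma 4.1 and the strong Markov property, applied to the half-line $[\lambda^\ell y/2,\infty)$, give

$$d(x,\ell)\ge P_x(E)-C\Big(\frac{n}{(\lambda^\ell y)^2}+\zeta'\Big), \tag{9}$$

where $C$ depends only on $p$.

For far $x$, take $\rho=\tau$, $y=cnv(x)$ and $\zeta'=C\zeta/\epsilon$. The hypothesis makes $\lambda^\ell\sqrt n\,v(x)$ large. So (8) and Lemma 4.2(ii) give $P_x(E)\ge1-4\epsilon$, and (9) gives the claim.

For intermediate $x$, let $\rho$ be the exit time from $[\zeta b_n,Bb_n/\epsilon]$. Choose $\ell_1$ with $\epsilon\zeta/(2B)<\lambda^{\ell_1}\le\epsilon\zeta/B$, so that $\ell_1(1-\lambda)$ is bounded. Apply Lemma 3.5 on this interval, and Chebyshev's inequality to $\xi$. For some $c>0$, with probability $1-o(1)$, all $\theta_j$ and $X_j$ with $j\le\rho\wedge\ell_1$ are at least $cb_n$. On that event $R_j=X_j$ for these $j$.

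Lemma 2.2 and optional stopping give

$$\mathbf E_xR_{\ell_1}\le(\epsilon\zeta+o(1))b_n,\qquad \mathbf E_xR_{\rho\wedge\ell_1}\le(B+o(1))b_n .$$

By Markov's inequality, the event $\rho>\ell_1$ and the event of an upward exit by time $\ell_1$ each have probability at most $\epsilon+o(1)$. Hence $P_x(E)\ge1-3\epsilon$ with $y=cb_n$ and $\zeta'=\zeta$, and (9) completes the proof. □

*Proof of Corollary 2.1* For the upper bound, use Theorem 2.1 when $x\le2b_n$. When $x>2b_n$, use Theorem 2.3, since $L_n(x)\le Cb_n/\sqrt n$ by (2). For the lower bound, take $x=\lfloor b_n/2\rfloor$.

Now let $\beta=0$ and $\lambda^\ell b_n/(\sigma\sqrt n)\to u\in[0,\infty]$. Theorem 2.2(a) at $x=\lfloor(1-\delta)b_n\rfloor$ gives the lower bound $G((1-\delta)u)$. If $u<\infty$, Theorem 2.1 gives the upper bound $G((1+\delta)u)$ for $x\le(1+\delta)b_n$. For larger $x$ we have $L_n(x)\le1+\sqrt n\,v(b_n)=o(b_n/\sqrt n)$ by (2), so $d(x,\ell)\to0$ uniformly by Theorem 2.3. Let $\delta\to0$. □

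## 5 Examples

*Example (Student).* Here $\sigma^2=\nu/(\nu-2)$, and (H) holds with $v(z)=(\nu+1)/(1+z)$ and $\beta=0$. We find $W_n(b_n)\sim\frac{\nu-2}{2}\log n$, so $b_n\sim\sqrt{\nu n\log n}$ and $\sqrt n\,v(b_n)\to0$. Theorem 1.1 follows from Theorem 2.2 and Corollary 2.1.

*Example (Lognormal tails).* Let $p(z)\propto\exp(-\log^2(e+|z|))$. Then $\beta=0$ and $b_n\sim\sigma\sqrt{n/2}\,\log n$. The worst-case distance is $G(\lambda^\ell\log n/\sqrt2)+o(1)$. For $r=1$ the cutoff is at $n\log\log n$, twice as late as in the Student case.

*Example (Stretched exponential).* Let $p(z)\propto e^{-|z|^\beta}$ with $0<\beta<1$, and take $v(z)=\beta(1+z)^{\beta-1}$. Then $b_n\asymp n^{1/(2-\beta)}$. By Theorem 2.3, the time needed to reach any fixed distance $\epsilon\in(0,1)$ is

$$\frac{1}{\log(1/\lambda)}\left[\log\Big(1+\min\Big\{\frac{|x|}{\sqrt n},\ \frac{\sqrt n}{|x|^{1-\beta}}\Big\}\Big)+O(1)\right],$$

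uniformly in $x$. Take $\beta=\frac12$ and $r=1$. From $x=\sqrt n$ the chain mixes in $O(n)$ steps. From $x=n^{2/3}$ it needs $\frac16n\log n+O(n)$ steps. From every $x\ge n$ it again mixes in $O(n)$ steps.
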